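# Unachievable Area in Precision-Recall Space for the Best of $k$ Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under a precision-recall (PR) curve has a known minimum that depends on the proportion $\pi$ of positive examples. The ranking that attains this minimum is a perfect ranking read backwards. This paper asks how much area is guaranteed if a ranking may be reversed or, more generally, if the best of $k$ rankings is reported. In ROC space, reversal alone guarantees the score of random guessing. We show that in PR space no fixed number of rankings does so. We determine the optimal guarantee on large data sets exactly, for every $k$ and every $\pi$. For $\pi\le 1/2$, two rankings guarantee about $0.8927\pi$ and three about $0.9738\pi$. The relative shortfall from random guessing is asymptotic to $e^{-(k+1)}$.

## 1. Introduction

The area under the precision-recall curve (AUCPR) is a standard summary of a ranking when positive examples are rare. A reported AUCPR is read against two reference values. One is the score of random guessing, which on a large data set is the skew $\pi$, the proportion of examples that are positive. The other is the lowest possible score. Boyd et al. (2012) showed that part of PR space is unachievable, so that every ranking receives at least

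$$\mathrm{AUCPR}_{\mathrm{MIN}}=1+\frac{(1-\pi)\ln(1-\pi)}{\pi}.\tag{1}$$

For small $\pi$, this is about $\pi/2$.

Both reference values have since been studied further. Hughes-Oliver (2018) treats the lower boundary for population PR curves. Lopes and Bontempi (2014), Bestgen (2015), and Manzhos et al. (2025) analyze the score of a random ranking on a finite data set. These results concern a single fixed ranking or a uniformly random one. In practice, a reported score is often the best of a few. A feature or anomaly score may be tried with both signs, or several models may be compared on one test set. For the area under the ROC curve the resulting guarantee is simple. Reversal turns an area $A$ into $1-A$ (see Fawcett, 2006), so the better direction is never worse than random guessing. To our knowledge, the corresponding question for PR space has not been asked: *how much AUCPR can $k$ rankings guarantee, whatever the labels turn out to be?*

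We answer this question for all $k$ and $\pi$ in the limit of large data sets. Eq. (1) is the case $k=1$. For each larger $k$ we give an explicit curve with two properties. Any $k$ rankings can be held simultaneously to this curve by one labeling. Conversely, there are $k$ rankings that obtain the area under it, even on average, on every labeling. A ranking and its reverse form an optimal pair. The guarantee always stays below $\pi$, but it approaches $\pi$ exponentially fast in $k$.

The proofs draw on two earlier ideas. Average precision is a quadratic form in the labels (Aslam et al., 2006; Carterette et al., 2006), and Lemma 1 is the interpolated version of that fact. The optimal rankings come from random variables with given marginals and a controlled sum. Here we use a theorem of Wang and Wang (2011) on monotone densities, along with their way of arranging extreme values. The density that arises in our problem is not monotone, so we must first decompose it. The decomposition is related to one used by Gladkov and Zimin (2018) for three monotone convex densities.

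## 2. Guaranteed Area in PR Space

We begin with a definition and a small example, and then treat reversal. The rest of the section leads to the main result, Theorem 7, and its consequences in Corollary 8.

A data set has $n$ examples. A *labeling* is a set $S$ of $\mathit{pos}$ positive examples, where $0<\mathit{pos}<n$. A *ranking* $\sigma$ assigns the ranks $1,\dots,n$ to the examples without ties, with rank 1 at the top. The symbol $\pi$ always denotes skew.

For a ranking and a labeling, let $R(q/n)$ be the recall of the top $q$ examples, and extend $R$ to $[0,1]$ by linear interpolation. We call $R$ the *recall profile*. With $\pi=\mathit{pos}/n$, it satisfies $R(0)=0$, $R(1)=1$, and $0\le R'\le1/\pi$. The points $(R(t),\pi R(t)/t)$ trace the PR curve with the interpolation of Davis and Goadrich (2006).

**Definition 1.** The *guaranteed area* for $k$ rankings is

$$V_k(n,\mathit{pos})=\max_{\sigma_1,\dots,\sigma_k}\ \min_{|S|=\mathit{pos}}\ \max_{i\le k}\ \mathrm{AUCPR}(\sigma_i,S).$$

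### 2.1. A Ranking and Its Reverse

Table 1 lists, up to reversal, all orderings of two positives (P) and two negatives (N). The worst ordering, NNPP, becomes perfect when reversed. The ordering NPPN scores below $\pi=0.5$ in both directions.

*Table 1. AUCPR in both directions for $n=4$ and $\pi=0.5$.*

| Ordering | Forward | Reversed | Better of the two |
|---|---|---|---|
| NNPP | 0.307 | 1.000 | 1.000 |
| NPNP | 0.366 | 0.797 | 0.797 |
| PNNP | 0.712 | 0.712 | 0.712 |
| NPPN | 0.451 | 0.451 | **0.451** |

To see how far this effect can go, we write AUCPR as a convex function of the profile.

**Lemma 1.** *At skew $\pi$,*

$$\mathrm{AUCPR}=\frac\pi2\bigl(1+J(R)\bigr),\qquad\text{where}\quad J(R)=\int_0^1\frac{R(t)^2}{t^2}\,dt .$$

*Proof.* The area is $\pi\int_0^1 R(t)R'(t)\,t^{-1}dt$. Integrate by parts. The boundary term $R(t)^2/(2t)$ equals $1/2$ at $t=1$ and tends to 0 as $t\to0$. ∎

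**Theorem 2.** *Let $\kappa=\arctan 1=0.785\ldots$ On any data set with skew $\pi$, the areas $A$ and $A^{\mathrm{rev}}$ of a ranking and its reverse satisfy*

$$\Bigl(A-\frac\pi2\Bigr)\Bigl(A^{\mathrm{rev}}-\frac\pi2\Bigr)\ge\Bigl(\frac{\kappa\pi}{2}\Bigr)^2 .$$

*In particular, $\max(A,A^{\mathrm{rev}})\ge\frac{1+\kappa}{2}\,\pi$.*

*Proof.* The reversed profile is $R^{\mathrm{rev}}(t)=1-R(1-t)$. For $\lambda>0$, the Cauchy–Schwarz inequality applied to $R+(1-R)=1$ gives

$$\lambda\frac{R(t)^2}{t^2}+\frac{(1-R(t))^2}{\lambda(1-t)^2}\ \ge\ \frac1{t^2/\lambda+\lambda(1-t)^2}.$$

Integrating, with the substitution $u=t/(\lambda(1-t))$ on the right, gives

$$\lambda J(R)+\lambda^{-1}J(R^{\mathrm{rev}})\ge\int_0^\infty\frac{du}{1+u^2}=2\kappa .$$

Minimizing over $\lambda$ yields $J(R)J(R^{\mathrm{rev}})\ge\kappa^2$. Now apply Lemma 1. ∎

Theorem 7 will show that the constant $(1+\kappa)/2\approx0.8927$ is sharp for every $\pi\le1/2$, and that no other pair of rankings improves on it.

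### 2.2. The Minimum Curve for $k$ Rankings

Fix $k\ge2$ and $0<\pi<1$, and write $m=k-1$. Let

$$D(t)=m^3t^2+(1-mt)^2,\qquad \Gamma(t)=\frac{m^2t^2}{D(t)} .$$

For a cutoff $0<c<1/k$, define

$$d=1-mc,\qquad b=\frac{c-\Gamma(c)}{1-kc},\qquad a=1+kb=\frac{1-k\Gamma(c)}{1-kc}.$$

Note that $d-c=1-kc$. The profile we need is

$$G(t)=\begin{cases}\Gamma(t), & 0\le t\le c,\\ at-b, & c\le t\le d,\\ 1-m\,\Gamma\bigl(\tfrac{1-t}{m}\bigr), & d\le t\le1.\end{cases}\tag{2}$$

The values of $a$ and $b$ make $G$ continuous. To choose the cutoff, put

$$\begin{aligned}Q(c)&=\int_c^d(kt-1)\frac{at-b}{t^2}\,dt\\&=k(d-c)-\ln\frac dc+b\int_c^d\Bigl(k-\frac1t\Bigr)^2dt .\end{aligned}\tag{3}$$

The last integral equals $k^2(d-c)-2k\ln(d/c)+1/c-1/d$.

* For $k\ge3$, let $c$ be the smallest positive number at which $Q(c)=0$ or $a=1/\pi$.
* For $k=2$, let $c=\frac12\bigl(1-\sqrt{\max(2\pi-1,0)}\bigr)$. Here $a=1/D(c)$ and $b=(a-1)/2$. We also use these expressions at $c=d=1/2$, where $Q(c)=0$.

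**Lemma 3.** *The cutoff is well defined. It satisfies $1<a\le1/\pi$, and either $Q(c)=0$ or $a=1/\pi$. The derivative $\Gamma'$ is increasing on $[0,c]$, with $\Gamma'(0)=0$ and $\Gamma'(c)\le a$. If $k\ge3$, then also*

$$c\le\frac1{5m^2},\qquad \Gamma(c)\le\frac c4,\qquad Q(c)\le0 .$$

*Proof.* We have $\Gamma'(t)=2m^2t(1-mt)/D(t)^2$. On $[0,1/(mk)]$ the numerator increases and $D$ decreases, so $\Gamma'$ increases.

For $k=2$, we have $D(c)=\max(\pi,1/2)$. Also $\Gamma'(c)\le1/D(c)=a$, because $2c(1-c)\le D(c)$. The claims follow.

Let $k\ge3$ and $\bar c=1/(5m^2)\le 1/(mk)$. Any cutoff $c\le\bar c$ has $d\ge0.9$. Hence

$$\frac{\Gamma(c)}c\le\frac{0.2}{0.81}<\frac14,\qquad b\ge\frac{3c}{4(1-kc)},\qquad \Gamma'(c)\le\frac{0.4}{0.729}<1<a .$$

As $c\to0$, we have $a\to1$, and $Q(c)\to-\infty$ because the last term of Eq. (3) stays bounded. By continuity, it remains only to check that $Q(\bar c)>0$.

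For $k=3$, Eq. (3) gives $Q(\bar c)>2.55-2.9+9\cdot\frac3{68}>0$. For $k=4$, it gives $Q(\bar c)>3.64-3.74+28\cdot\frac3{164}>0$. For $k\ge5$, dropping the last term gives $Q(\bar c)>k-\frac5{16}-\ln(5m^2)$. This is positive at $k=5$ and increasing in $k$. ∎

We call the curve $(G(t),\pi G(t)/t)$ the *minimum curve for $k$ rankings*, and write $V_k(\pi)=\frac\pi2(1+J(G))$ for the area under it. Since

$$G(1-mt)=\frac{(1-mt)^2}{D(t)}\qquad(0\le t\le c),\tag{4}$$

the two outer pieces of $G$ together contribute $\int_0^c m/D(t)\,dt$ to $J(G)$. Substituting $u=t/(1-mt)$ and adding the middle piece gives

$$V_k(\pi)=\frac\pi2\left[1+\frac1{\sqrt m}\arctan\frac{m^{3/2}c}{d}+a^2(d-c)-2ab\ln\frac dc+b^2\Bigl(\frac1c-\frac1d\Bigr)\right].\tag{5}$$

Formally taking $k=1$, with $\Gamma=0$, $c=1-\pi$, and no arctangent term, recovers Eq. (1).

In Theorems 4 and 7, $k$ is fixed, $n\to\infty$, and $\pi_n=\mathit{pos}/n\to\pi$.

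**Theorem 4.** *There is a sequence $\varepsilon_n\to0$ with the following property. For any $k$ rankings, some labeling with $\mathit{pos}$ positives gives profiles satisfying $R_i\le G+\varepsilon_n$ on $[0,1]$ for all $i$. Consequently, $\limsup V_k(n,\mathit{pos})\le V_k(\pi)$.*

*Proof.* Let $\gamma(s)=\Gamma'(s)$ for $0\le s<c$, and let $\gamma(c)=a$. By Lemma 3, $d\gamma$ is a positive measure on $(0,c]$ of mass $a$. Checking the three pieces of Eq. (2) shows that, almost everywhere,

$$G'(t)=\int\mathbf 1\{s\le t\le1-ms\}\,d\gamma(s).$$

Therefore

$$G(t)=\int\min\{(t-s)_+,\,1-ks\}\,d\gamma(s).\tag{6}$$

Sort the examples into one list by their best rank $\min_i\sigma_i(j)$, breaking ties arbitrarily. At most $kq$ examples have best rank at most $q$. So the example in place $\ell$ of the list has rank at least $\ell/k$ in every ranking.

Let $B_s$ consist of the examples in places $\ell>ksn$. Then $(1-ks)n\le|B_s|\le(1-ks)n+1$, and all ranks of all members of $B_s$ exceed $sn$. Thus the top $q$ positions of any of the rankings contain at most

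$$n\min\{(q/n-s)_+,\,1-ks\}+1$$

members of $B_s$.

Label each example $j$ positive independently, with probability $\pi\int\mathbf 1\{j\in B_s\}\,d\gamma(s)$. This is at most $\pi a\le1$. By Eq. (6), the expected number of positives in the top $q$ positions of each ranking is at most $\pi nG(q/n)+1$. The expected total lies between $\pi n$ and $\pi n+1$.

By Hoeffding's inequality, the probability that some one of these $kn$ counts differs from its mean by more than $n^{2/3}$ is at most $2kn\exp(-2n^{1/3})$. For large $n$, fix an outcome where none does. Changing $o(n)$ labels then leaves exactly $\mathit{pos}$ positives. This proves the first claim, with errors that do not depend on the rankings.

Finally,

$$J(R_i)\le\int_0^1\min\Bigl\{\frac{G(t)+\varepsilon_n}{t},\frac1{\pi_n}\Bigr\}^2dt,$$

and the right side tends to $J(G)$ by bounded convergence. ∎

### 2.3. Rankings That Attain the Bound

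Give depth $t$ in a ranking the weight

$$\varphi(t)=\int_t^1\frac{G(s)}{s^2}\,ds .$$

This function is strictly decreasing and Lipschitz. By Eq. (4), the derivative of $\varphi(t)+m\varphi(1-mt)$ on $[0,c]$ is $-m^2/D+m^2/D=0$. Thus, with $K=\varphi(0)$,

$$\varphi(t)+m\varphi(1-mt)=K\qquad(0\le t\le c).\tag{7}$$

Integrating the first line of Eq. (3) by parts, and using $kd-1=m(1-kc)$, gives

$$Q(c)=k\int_c^d\varphi-(1-kc)K=k\int_0^1\varphi-K .\tag{8}$$

The second equality uses Eq. (7). Similarly,

$$J(G)=\int_0^1\varphi\,G'=K\Gamma(c)+a\int_c^d\varphi .$$

Combining this with Eq. (8), and recalling that $Q(c)=0$ or $a=1/\pi$, we obtain

$$kJ(G)=K+aQ(c)=K+Q(c)/\pi .\tag{9}$$

We will arrange the rankings so that, in the limit, no example has total weight above $K$. We use the following result of Wang and Wang (2011), in the form stated by Wang (2014, Section 2.2).

> Suppose a distribution has a monotone density on its support $[\alpha,\omega]$, and its mean $\mu$ satisfies $\alpha+(\omega-\alpha)/k\le\mu\le\omega-(\omega-\alpha)/k$. Then there are $k$ random variables, each with this distribution, whose sum equals $k\mu$ almost surely.

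Put $L=\varphi(c)-\varphi(d)$ and $\mu=L/k$. Call a finite measure on $[0,L]$ *packable* if it is zero or if, after normalization, it is the common distribution of $k$ random variables whose sum is at most $L$. Packable measures form a convex cone. The cone is weakly closed because the set $\{x\in[0,L]^k:\sum_i x_i\le L\}$ is compact. In particular, integral mixtures of packable measures are packable.

**Lemma 5.** *Let $k\ge3$ and $0\le\alpha<\mu$. Suppose a measure consists of a nonincreasing density on $[\alpha,L-m\alpha]$ and possibly an atom at $\alpha$. If its mean is at most $\mu$, then it is packable.*

*Proof.* First suppose there is no atom and the mean equals $\mu$. Let the support be $[\alpha,\omega]$. The lower condition of Wang and Wang follows from $\omega\le L-m\alpha$. The upper condition follows from $\mu\le(\alpha+\omega)/2$.

If the mean is smaller, mix the distribution with the uniform distribution on $[\alpha,L-m\alpha]$. The uniform distribution is stochastically larger and has mean above $\mu$. So some mixture has mean $\mu$ and is packable. A quantile transformation of each coordinate restores the original distribution without increasing the sum.

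An atom of mass $w$ can be replaced by mass $w(\mu-\alpha)/(\mu-\alpha-\epsilon/2)$ spread uniformly on $[\alpha,\alpha+\epsilon]$. This preserves the first moment about $\mu$. Let $\epsilon\to0$. ∎

**Lemma 6.** *There are random variables $T_1,\dots,T_k$, each uniform on $[0,1]$, such that $\sum_i\varphi(T_i)\le K$ almost surely. For $k=2$, one may take $T_2=1-T_1$.*

*Proof.* Let $k=2$. By Eq. (7) and symmetry, it suffices to show that $\varphi(t)+\varphi(1-t)$ is nonincreasing on $[c,1/2]$. On this interval $G$ is a chord of the convex function $\Gamma$, so $G\ge\Gamma$. Hence

$$\frac{G(t)}{t^2}\ge\frac1{D(t)}\ge\frac{1-G(t)}{(1-t)^2}=\frac{G(1-t)}{(1-t)^2},$$

as required.

Now let $k\ge3$. With probability $kc$, choose an index uniformly at random and a value $t$ uniformly in $[0,c]$. Set that coordinate to $t$ and all others to $1-mt$. This gives each coordinate density 1 on $[0,c]\cup[d,1]$, and the total weight is $K$.

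With the remaining probability $d-c$, we need coordinates that are uniform on $[c,d]$. Change variables to $x=\varphi(t)-\varphi(d)$. Lebesgue measure on $[c,d]$ becomes the measure on $[0,L]$ with density

$$f(x)=\frac{t^2}{at-b}.$$

Since $K=L+k\varphi(d)$, it suffices to show that $f$ is packable.

*Step 1: the shape of $f$.* From $dx/dt=-1/f$ we get

$$(\ln f)'(x)=\frac1a\left(\frac{b^2}{(at-b)^2}-1\right).$$

This is at least $-1/a$ and increases with $x$. In particular, $f$ is convex. The endpoint values are $f(0)=D(c)$ and $f(L)=D(c)/m^2$.

Put $u=at/b$, so that

$$f=\frac b{a^2}\cdot\frac{u^2}{u-1},\qquad dx=-a\,\frac{u-1}{u^2}\,du .$$

At $t=c$ we have $u=1+\Gamma(c)/b\in(1,4/3]$, because $b\ge c-\Gamma(c)\ge3\Gamma(c)$. At $t=d$ we have $u>d/c\ge18$. Let $y$ be the value of $x$ at $u=2$. Then $f$ decreases on $[0,y]$ and increases on $[y,L]$. Moreover,

$$f(y)\le\tfrac34f(L),\qquad L-y\le a\bigl(\ln2-\tfrac12\bigr)<\frac a5,\qquad y\ge a\bigl(\ln9-\tfrac49\bigr)>a .$$

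Set $x_0=(L-y)/m$. Since $m\ge2$, $k/m\le3/2$, and $(L-y)/L<1/6$,

$$x_0\le a/10,\qquad x_0\le\mu/4 .\tag{10}$$

*Step 2: removing the increasing part.* The measure $m\delta_x+\delta_{L-mx}$ is packable, as a random permutation of $(x,\dots,x,L-mx)$ shows. Mix these measures over $x\in[0,x_0]$ with weight $mf(L-mx)\,dx$, and subtract the mixture from $f$. This removes all of $f$ on $[y,L]$ and leaves $f$ unchanged on $[x_0,y]$. On $[0,x_0]$ it leaves

$$\Delta(x)=f(x)-m^2f(L-mx).$$

To bound $\Delta$, let $W(x)=f(0)-m^2f(L-mx)$. On $[0,x_0]$ this function is concave and increasing, with $W(0)=0$ and $W(x_0)\ge f(0)/4$. By Eq. (10), $W(x)\ge\frac52xf(0)/a$. On the other hand, $0\le f(0)-f(x)\le xf(0)/a$. Hence

$$0\le\tfrac35W(x)\le\Delta(x)\le W(x).\tag{11}$$

*Step 3: removing $\Delta$.* Let $\beta=x_0+3(\mu-x_0)$. Eq. (10) and the identity $y=x_0+k(\mu-x_0)$ give $\frac52\mu\le\beta\le y$. Put $h=f(\beta)$, and let $\psi=\min(f,h)$ on $[0,y]$. For $0\le x\le x_0$, define

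$$M(x)=\int_x^y(z-\mu)\psi(z)\,dz .$$

Then $M'(x)=h(\mu-x)>0$, and

$$M(0)\ge h\beta\Bigl(\frac\beta2-\mu\Bigr)\ge\frac58h\mu^2 .$$

Let $\nu_x$ have density $\psi$ on $[x,y]$ and an atom of mass $M(x)/(\mu-x)$ at $x$. Its mean is $\mu$, and $y\le L-mx$, so it is packable by Lemma 5. Define

$$\Lambda(x)=\frac1{M(x)}\int_0^x(\mu-z)\Delta(z)\,dz .$$

By Eqs. (10) and (11) and the monotonicity of $W$,

$$h\Lambda(x)\le\frac{x_0\,\mu\,W(x)}{\frac58\mu^2}\le\tfrac25W(x)\le\Delta(x).\tag{12}$$

Differentiating $\Lambda M$ gives

$$\frac{\Lambda'(x)M(x)}{\mu-x}+h\Lambda(x)=\Delta(x),\tag{13}$$

so $\Lambda'\ge0$.

Take $x_1=x_0$ if $\Lambda(x_0)\le1$. Otherwise choose $x_1<x_0$ with $\Lambda(x_1)=1$. The measure $\int_0^{x_1}\nu_x\,\Lambda'(x)\,dx$ is packable. By Eq. (13), its density is $\Delta$ on $[0,x_1]$. Its density on $[x_1,y]$ is $\Lambda(x_1)\psi$. Subtract it from what was left after Step 2.

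*Step 4: the remainder.* Suppose $\Lambda(x_0)\le1$. The remainder is the density

$$(f-h)_++(1-\Lambda(x_0))\psi\quad\text{on }[x_0,y],$$

which is nonnegative and nonincreasing. By Eq. (8) and Lemma 3, $\int_0^L(kx-L)f(x)\,dx=Q(c)\le0$, so $f$ has mean at most $\mu$. Everything subtracted has mean exactly $\mu$. The remainder is therefore zero or has mean at most $\mu$, and Lemma 5 applies with $\alpha=x_0$.

Suppose instead that $\Lambda(x_0)>1$. The remainder then has two parts.

The first part is $\Delta-h$ on $[x_1,x_0]$. It is nonnegative by Eq. (12), since $\Lambda\ge1$ there. Its support lies below $\mu$, so it is packable.

The second part is the decreasing density $f-h$ on $[x_0,\beta]$. By convexity, $(f(z)-h)/(\beta-z)$ is nonincreasing. So the mean of this part is at most that of the triangular density proportional to $\beta-z$, which is $x_0+(\beta-x_0)/3=\mu$. Lemma 5 applies again.

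In both cases, $f$ is a sum of packable measures. ∎

**Theorem 7.** *For every $k\ge2$ and $0<\pi<1$,*

$$\lim V_k(n,\mathit{pos})=V_k(\pi),$$

*with $V_k(\pi)$ given by Eq. (5). Moreover, there are $k$ rankings whose mean AUCPR is at least $V_k(\pi)-o(1)$, uniformly over labelings with $\mathit{pos}$ positives. For $k=2$, any ranking and its reverse have this property.*

*Proof.* Given Theorem 4, it suffices to prove the claims about the mean. For each example $j$, draw an independent copy $(T_{1j},\dots,T_{kj})$ of the vector in Lemma 6. Let $\sigma_i$ rank the examples by increasing $T_{ij}$. For $k=2$, this produces a ranking and its reverse, and all such pairs are equivalent under renaming the examples.

Write $Z_j=\sum_i\varphi(T_{ij})\le K$. By the Glivenko–Cantelli theorem, the strong law of large numbers, and Eq. (8), almost surely

$$\max_{i,j}\Bigl|\frac{\sigma_i(j)}n-T_{ij}\Bigr|\to0,\qquad\frac1n\sum_{j=1}^n(K-Z_j)\to-Q(c).$$

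Fix such an outcome, and let $S$ be any labeling with $\mathit{pos}$ positives. For each $j\in S$, the measure $dR_i$ puts mass $1/\mathit{pos}$ on the interval of length $1/n$ ending at $\sigma_i(j)/n$. Since $\varphi$ is Lipschitz,

$$\begin{aligned}\sum_{i=1}^k\int\varphi\,dR_i&=\frac1{\mathit{pos}}\sum_{j\in S}Z_j+o(1)\\&\ge K-\frac1{\mathit{pos}}\sum_{j=1}^n(K-Z_j)+o(1)\\&=K+Q(c)/\pi+o(1).\end{aligned}$$

The errors are uniform in $S$. By Eq. (9), the last line is $kJ(G)+o(1)$.

Expanding $\int_0^1(R_i-G)^2t^{-2}\,dt\ge0$ and integrating by parts gives

$$J(R_i)\ge2\int\varphi\,dR_i-J(G).$$

Averaging over $i$ yields $\frac1k\sum_iJ(R_i)\ge J(G)-o(1)$. Lemma 1 completes the proof. ∎

The formula simplifies over the range of skews for which PR curves are normally used.

**Corollary 8.** *For every $k\ge2$ and $0<\pi<1$, we have $V_k(\pi)<\pi$. There are constants $v_k$ such that $V_k(\pi)=v_k\pi$ whenever $k=2$ and $\pi\le1/2$, or $k\ge3$ and $\pi\le1-k/(5m^2)$. The latter range includes all $\pi\le0.85$. The constants satisfy*

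$$v_2=\frac{1+\arctan1}2,\qquad 1-v_k\sim e^{-(k+1)}\quad(k\to\infty).$$

*Proof.* Lemma 6 and Eq. (8) imply $Q(c)\le0$ for every $k\ge2$. By Eqs. (8) and (9),

$$\int_0^1\frac{G(t)}t\,dt=\int_0^1\varphi=J(G)-bQ(c).$$

Therefore

$$1-J(G)=\int_0^1\Bigl(1-\frac{G(t)}t\Bigr)^2dt-2bQ(c)>0,\tag{14}$$

which gives $V_k(\pi)<\pi$.

For $k=2$ and $\pi\le1/2$, put $c=d=1/2$ in Eq. (5). For $k\ge3$ in the stated range, $a<1/(1-kc)\le1/\pi$. So $c$ is the smallest positive root of $Q$, which does not depend on $\pi$.

At this root, Eq. (3) gives $\ln(1/c)\ge k(1-kc)\ge k-1$. Thus $c$ is exponentially small in $k$. It follows that $b\sim c$ and $\int_c^d(k-1/t)^2dt\sim1/c$. Substituting these into $Q(c)=0$ gives $\ln(1/c)=k+1+o(1)$.

Now split the integral in Eq. (14). The interval $[0,c]$ contributes $c(1+o(1))$, because $\Gamma(t)/t=O(m^2c)$ there. The interval $[c,d]$ contributes $b^2\int_c^d(k-1/t)^2dt=c(1+o(1))$. On $[d,1]$, both $t$ and $G(t)$ lie in $[d,1]$, so this interval contributes $O(m^3c^3)=o(c)$. Hence

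$$1-v_k=\frac{1-J(G)}2\sim c\sim e^{-(k+1)}.\qquad∎$$

*Table 2. Fraction of the random-guessing score guaranteed by $k$ optimal rankings for $\pi\le1/2$, evaluated from Eq. (5). For $k=1$, the fraction tends to $0.5$ as $\pi\to0$.*

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $v_k$ | 0.8927 | 0.9738 | 0.9920 | 0.9973 |
| $1-e^{-(k+1)}$ | 0.9502 | 0.9817 | 0.9933 | 0.9975 |

## 3. A PR Space Metric That Accounts for Reversal

Boyd et al. (2012) normalize AUCPR so that the minimum in Eq. (1) maps to 0. If the direction of a score is chosen after seeing the test labels, that minimum is too low. At $\pi=0.1$, it is about 0.052, while the better direction always scores more than 0.089. The matching normalization is

$$\frac{\max(A,A^{\mathrm{rev}})-V_2(\pi)}{1-V_2(\pi)}.$$

This quantity lies in $[0,1]$ on every finite data set. Indeed, replacing each example by $N$ consecutive copies changes neither area, so we may let $N\to\infty$ in Theorem 7. Theorem 4 shows that values arbitrarily close to 0 occur at every skew.

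## 4. Discussion and Recommendations

### 4.1. Model Selection

An AUCPR below $\pi$ does not imply that the reversed score is better than random guessing. Both directions can fall short of $\pi$ by more than 10%. We recommend evaluating the reversed ranking directly and stating whether the direction was selected on the test set.

For $k$ arbitrary models, the worst case of the best score lies asymptotically between Eq. (1) and $V_k(\pi)$. Identical models give the first value, and the rankings of Theorem 7 give the second. These are worst cases over labelings, so they do not replace a significance test for the selected model.

### 4.2. Designing a Set of Rankings

By Corollary 8, the number of rankings needed to guarantee $(1-\epsilon)\pi$ at a fixed skew is $\ln(1/\epsilon)+O(1)$. Since Theorem 7 controls the mean, choosing one of these rankings uniformly at random gives the same guarantee in expectation, without seeing any labels.

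The arrangement matters. An obvious design cuts a list into $k$ equal blocks and uses the $k$ cyclic rotations of the blocks. Label the last fraction $\pi$ of each block positive. Every profile then satisfies $R(t)\le t$ and vanishes on $[0,(1-\pi)/k]$. By Lemma 1, every rotation scores at most

$$\pi\Bigl(1-\frac{1-\pi}{2k}\Bigr).$$

At $\pi=0.1$, this design needs at least 45 rankings to guarantee $0.99\pi$. Four optimal rankings suffice.

### 4.3. Average Precision

Average precision (AP) uses the precision at each positive example in place of the interpolated curve. While the curve passes a positive at rank $q$, precision increases by at most $1/q$. Hence

$$0\le\mathrm{AP}-\mathrm{AUCPR}\le\frac{1+\ln\mathit{pos}}{\mathit{pos}}.$$

Theorems 2 and 7 and Corollary 8 therefore hold for AP as well.

## 5. Conclusion

We determined the AUCPR that the best of $k$ rankings can guarantee on large data sets, for every $k$ and every skew. The known area of the unachievable region is the case of one ranking. Reversal is the optimal choice of a second ranking, but it does not restore the score of random guessing as it does in ROC space. No fixed number of rankings closes the gap, and for large $k$ each additional ranking divides it by a factor tending to $e$.

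## References

Aslam, J. A., Pavlu, V., and Yilmaz, E. A statistical method for system evaluation using incomplete judgments. In *SIGIR*, 2006.

Bestgen, Y. Exact expected average precision of the random baseline for system evaluation. *Prague Bulletin of Mathematical Linguistics*, 103:131–138, 2015.

Boyd, K., Santos Costa, V., Davis, J., and Page, C. D. Unachievable region in precision-recall space and its effect on empirical evaluation. In *ICML*, 2012.

Carterette, B., Allan, J., and Sitaraman, R. Minimal test collections for retrieval evaluation. In *SIGIR*, 2006.

Davis, J. and Goadrich, M. The relationship between precision-recall and ROC curves. In *ICML*, 2006.

Fawcett, T. An introduction to ROC analysis. *Pattern Recognition Letters*, 27:861–874, 2006.

Gladkov, N. A. and Zimin, A. P. An explicit solution for a multimarginal mass transportation problem. arXiv:1809.08554, 2018.

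Hughes-Oliver, J. M. Population and empirical PR curves for assessment of ranking algorithms. arXiv:1810.08635, 2018.

Lopes, M. and Bontempi, G. On the null distribution of the precision and recall curve. In *ECML PKDD*, 2014.

Manzhos, T., Ianevych, T., and Melnyk, O. Average precision at cutoff $k$ under random rankings: Expectation and variance. arXiv:2511.02571, 2025.

Wang, B. and Wang, R. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102:1344–1360, 2011.

Wang, R. Current open questions in complete mixability. arXiv:1411.6190, 2014.
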